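# INFEASIBLE LIMITS OF AN INTERIOR-POINT PENALTY METHOD FOR P-MATRIX EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the infeasibility measure used in the global mode of the Sen–Shanno penalty method, for a linear complementarity constraint with a P-matrix $M$. Infeasible first-order points exist for some right-hand side exactly when $M$ is not monotone, and we find the least violation they can have. Infeasible local minima exist for some right-hand side whenever $M+M^T$ has exactly one negative eigenvalue, yet there is a P-matrix with two for which they never exist. Deciding whether some right-hand side produces one is NP-hard, even when $M$ is unit triangular.

## 1. INTRODUCTION

A mathematical program with equilibrium constraints (MPEC) violates the usual constraint qualifications, and a common remedy is to relax its constraints and penalize the relaxation. The interior-point penalty method of Sen and Shanno [14], which builds on [4], does this in two ways. Its *global mode* relaxes every constraint by the same amount, while its *local mode* enforces the sign constraints. The global result of [14] allows the method to approach a first-order point of the infeasibility instead of a solution. The choice between the modes is treated there largely as a matter of convenience. We ask whether they are equally able to find a feasible point.

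The natural test is a linear complementarity problem (LCP) with a P-matrix, since it has exactly one solution for every right-hand side. For the local mode the answer is classical. Cottle, Pang and Venkateswaran [7] minimize the complementarity gap subject to the sign constraints. They show that all KKT points solve the LCP, for all right-hand sides, if and only if the matrix is row sufficient, and every P-matrix is row sufficient. Anitescu [2] proves global convergence of an elastic method for MPECs under a mixed P property. Among unconstrained merit functions, those of Luo and Tseng [11] are closest to the global mode, because they combine the total gap with the sign violations. Their stationary points are solutions for monotone problems, and the componentwise versions in [10] need only a $P_0$ assumption. Finally, Bolte, Hochart and Pauwels [5] show that, for fixed semialgebraic constraints, only finitely many levels of a uniform relaxation are singular. We know of no earlier result that says which nonmonotone P-matrices are safe for the global mode.

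For first-order points the answer is that none are. However, their violation is at least a constant that depends on the matrix alone, and we identify the best constant. Local minima are more delicate. They occur whenever the symmetric part of the matrix has exactly one negative eigenvalue, and for every nonmonotone P-matrix after a suitable change of units. This suggests that monotonicity is again the dividing line, but it is not. We construct a P-matrix, whose symmetric part has two negative eigenvalues, that has no infeasible local minimum for any right-hand side. We then use it to show that deciding whether such minima can occur is NP-hard.

Section 2 describes the two modes, and section 3 reduces our questions to a quadratic program. Section 4 treats first-order points and gives a convergence result. Section 5 constructs infeasible local minima. Section 6 contains the exceptional matrix and the hardness result.

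## 2. THE TWO MODES OF THE PENALTY METHOD

Except in theorem 2, the problem considered is

$$(1)\qquad \min f(x)\quad\text{s.t. } x^TF(x)\le 0,\ x\ge0,\ F(x)\ge 0,\qquad F(x)=Mx+q,$$

with $x\in R^n$. We write $e$ for the vector of ones, $S=(M+M^T)/2$, and $G_q(x)=x^T(Mx+q)$. The matrix $M$ is *monotone* if $S$ is positive semidefinite. Eigenvalues are counted with multiplicity.

Assumption 1: $M$ is a P-matrix, that is, all its principal minors are positive.

We use two standard consequences [6, section 3.3].

(P1) For every $d\neq0$ there is an $i$ with $d_i(Md)_i>0$. The same holds for $M^T$.

(P2) There is a vector $p>0$ with $Mp>0$. We reserve the letter $p$ for it.

In local mode one minimizes $f+\rho G_q$ subject to $x\ge 0$ and $F(x)\ge0$. The infeasibility is then $G_q$, and by [7] its only KKT point on this polyhedron is the solution of the LCP. In global mode one solves

$$(2)\qquad \min f(x)+\rho\zeta\quad\text{s.t. } G_q(x)\le\zeta,\ x\ge-\zeta e,\ F(x)\ge-\zeta e,\ \zeta\ge0$$

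for increasing $\rho$, and the infeasibility is

$$\nu_q(x)=\max\{0,\ G_q(x),\ \max_i(-x_i),\ \max_i(-F_i(x))\}.$$

A *first-order point* of a maximum of smooth functions is a point where no directional derivative is negative. Equivalently, $0$ is a convex combination of the gradients of the functions attaining the maximum.

We call a local solution of a nonlinear program *regular* if it satisfies three conditions: the active gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on their common null space. These are the conditions that [14] imposes on its subproblems. By the basic sensitivity theorem [8], a regular solution persists under small smooth perturbations of the problem, moves continuously, and remains regular.

**Definition 1.** *A trap is a local minimizer $\bar x$ of $\nu_q$ with $\nu_q(\bar x)>0$. It is regular if $(\bar x,\nu_q(\bar x))$ is a regular solution of (2) with $f=0$ and $\rho=1$.*

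A regular trap is an obstacle whatever the objective. Let $f$ be twice continuously differentiable, divide the objective of (2) by $\rho$, and regard $1/\rho$ as the perturbation. Then for all large $\rho$, problem (2) has a regular solution, and these solutions form a continuous path that converges to the trap.

For example, let $F(x)=(x_1+4x_2-4,\ x_2)$. The LCP has the unique solution $(4,0)$. At $\bar x=(-1,2)$ we have $G_q=1$, $\nabla G_q=(2,0)$ and $\partial^2G_q/\partial x_2^2=2$. Near $\bar x$, the gap cannot be reduced without making $x_1<-1$. Hence $\bar x$ is a trap with violation $1$.

## 3. A NORMALIZED QUADRATIC PROGRAM

Dividing $x$ and $q$ by the violation leads to the problem

$$QP(q):\qquad \min G_q(x)\quad\text{s.t. } x\in X(q)=\{x\mid x\ge-e,\ Mx+q\ge-e\}.$$

By (P2), $X(q)$ is never empty. Also, if $x\in X(q)$ and $\epsilon>0$, then $x+\epsilon p$ satisfies all the constraints strictly.

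**Lemma 1.** *For each $c$, the sets $\{x\mid \nu_q(x)\le c\}$ are bounded, uniformly for $q$ in a bounded set.*

*Proof.* Otherwise a limit of normalized points gives $d\ne0$ with $d\ge0$, $Md\ge0$ and $d^TMd\le0$. Then every $d_i(Md)_i$ is zero, contrary to (P1). □

In particular, $G_q$ attains its minimum on every nonempty closed subset of $X(q)$. With $y=Mx+q$, the KKT conditions of $QP(q)$ are $x\in X(q)$ and

$$(3)\qquad y+M^Tx=u+M^Tv,\qquad u,v\ge0,\qquad u_i(x_i+1)=v_i(y_i+1)=0\ \ \forall i.$$

**Lemma 2.** *Let $\zeta>0$. The point $\zeta x$ is a first-order point of $\nu_{\zeta q}$ with violation $\zeta$ if and only if $x$ is a KKT point of $QP(q)$ with value $1/\zeta$. In that case $\zeta x$ is a trap if and only if $x$ is a local minimizer of $QP(q)$. If $x$ is a regular solution, the trap is regular.*

*Proof.* We have $G_{\zeta q}(\zeta x)=\zeta^2G_q(x)$. The first-order condition at $\zeta x$ reads
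$$\lambda\zeta(y+M^Tx)=u'+M^Tv',$$
where the weights $(\lambda,u',v')$ are nonnegative, not all zero, and supported on the functions attaining the maximum. If $\lambda=0$, multiplying by $p^T$ gives $u'=v'=0$, which is excluded. So $\lambda>0$ and the gap equals $\zeta$. Division by $\lambda\zeta$ gives (3). These steps can be reversed.

If $\nu_{\zeta q}(\zeta x')<\zeta$, then $x'\in X(q)$ and $G_q(x')<1/\zeta$. Conversely, if $x'$ has these two properties, then $\nu_{\zeta q}(\zeta(x'+\epsilon p))<\zeta$ for small $\epsilon>0$. This proves the second statement.

Now let $x$ be regular, and consider (2) with $f=0$, $\rho=1$ and right-hand side $\zeta q$. Write its constraints in the form "$\le 0$". Up to a factor, the only linear dependence among the $x$-parts of the active gradients has the positive coefficients given by $(1,\zeta u,\zeta v)$. Every $\zeta$-part is $-1$. Hence the full gradients are independent and the multipliers are positive. The same dependence shows that a vector in their null space has $\zeta$-component zero. That null space is therefore the one for $QP(q)$, and the Hessian on it is a positive multiple of $S$. □

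We next eliminate $q$ from (3). The substitution $a=x-v$ is the one used in [7]. For $a\in R^n$ we always write $b=-M^Ta$, and we define

$$\Omega=\{a\mid (a_i+1)(b_i+1)\ge0\ \ \forall i\},$$

$$\varphi_i(a)=\max(a_i,-1)\max(b_i,-1),\qquad \Phi(a)=\sum_{i=1}^n\varphi_i(a).$$

On $\Omega$ there are two possibilities for each $i$. Either $a_i,b_i\ge-1$ and $\varphi_i=a_ib_i$, or $a_i,b_i\le-1$ and $\varphi_i=1$. In both cases $\varphi_i\le a_ib_i$.

**Lemma 3.** *If $x\in X(q)$ satisfies (3) and $a=x-v$, then $b=y-u$, $a\in\Omega$ and $G_q(x)\le\Phi(a)$. Conversely, for every $a\in\Omega$, some $QP(q)$ has a KKT point with value $\Phi(a)$.*

*Proof.* The equation in (3) says that $b=y-u$. Fix $i$.

- If $u_i=v_i=0$, then $(a_i,b_i)=(x_i,y_i)$ and $x_iy_i=\varphi_i$.
- If $u_i>0=v_i$, then $a_i=x_i=-1$ and $y_i\ge\max(b_i,-1)$, so $x_iy_i\le\varphi_i$. The case $v_i>0=u_i$ is symmetric.
- If $u_i,v_i>0$, then $x_i=y_i=-1$ and $a_i,b_i<-1$, so $x_iy_i=\varphi_i$.

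In each case $(a_i+1)(b_i+1)\ge0$. For the converse, take componentwise maxima and put

$$(4)\qquad x=\max(a,-e),\quad y=\max(b,-e),\quad v=x-a,\quad u=y-b,\quad q=y-Mx.$$

If $v_i>0$, then $a_i<-1$, so $b_i\le-1$ and $y_i=-1$. Likewise $u_i>0$ implies $x_i=-1$. Thus (3) holds, and $x^Ty=\Phi(a)$. □

We also need a genericity statement in the spirit of [15]. It requires its own proof, because $q$ perturbs the objective and the constraints together.

**Lemma 4.** *For $q$ outside a finite union of hyperplanes, every local minimizer of $QP(q)$ is regular.*

*Proof.* Fix index sets $I$ and $J$. Let $u$ vanish off $I$ and let $v$ vanish off $J$. The equation in (3), together with $x_I=-e$ and $y_J=-e$, is a square linear system in $(x,u_I,v_J)$. Let $E$ be the affine space of its solutions $(q,x,u_I,v_J)$, with $q$ allowed to vary.

Use $(a,u_I,v_J)$ as coordinates, with $x=a+v$, $y=b+u$ and $q=y-Mx$. For $i\in I\cap J$ the equations determine $v_i=-1-a_i$ and $u_i=-1-b_i$. The other multipliers are free. The remaining equations are $a_i=-1$ on $I\setminus J$ and $b_i=-1$ on $J\setminus I$.

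A family containing at most one of the linear forms $a_i,b_i$ for each $i$ is independent, because the principal minors of $M$ are nonzero. It follows that $\dim E=n$ and that no component of $u_I$ or $v_J$ is constant on $E$.

Project $E$ onto the space of $q$. If the projection is not bijective, discard a hyperplane containing its image. If it is bijective, discard the images of the hyperplanes on which a component of $u_I$ or $v_J$ vanishes. Do this for all $I$ and $J$.

For any remaining $q$, take a local minimizer and let $I,J$ be its active sets. Its multipliers are positive and its KKT matrix is nonsingular. Hence the active gradients are independent, and $S$ is nondegenerate on their null space. Since $S$ is positive semidefinite there, it is positive definite. □

## 4. FIRST-ORDER POINTS AND GLOBAL CONVERGENCE

The set $\Omega$ is closed and contains a neighborhood of $0$. To bound it, we use the constant of Mathias and Pang [12] for $M^T$,
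$$\alpha=\min_{\|d\|_\infty=1}\max_i d_i(M^Td)_i,\qquad 0<\alpha\le\|M\|_1.$$
If $a\in\Omega$ and $s=\|a\|_\infty$, then for some $i$,
$$\alpha s^2\le-a_ib_i\le1+a_i+b_i\le 1+(1+\|M\|_1)s.$$
Considering $s\ge1$ and $s<1$ separately gives $s\le(2+\|M\|_1)/\alpha$. So $\Omega$ is compact.

**Definition 2.** *$\gamma(M)=\max_{a\in\Omega}\Phi(a)$.*

On $\Omega$ we have $\Phi(a)\le a^Tb=-a^TSa$, with equality near $0$. Thus $\gamma(M)=0$ if $M$ is monotone, and $\gamma(M)>0$ otherwise. We also obtain

$$(5)\qquad \gamma(M)\le n\,\max\{0,-\lambda_{\min}(S)\}\left(\frac{2+\|M\|_1}{\alpha}\right)^2.$$

**Theorem 1.** *Let $M$ be a P-matrix and let $\zeta>0$. There is a $q$ for which $\nu_q$ has a first-order point with violation $\zeta$ if and only if $\zeta\gamma(M)\ge1$. In particular, infeasible first-order points exist for some $q$ if and only if $M$ is not monotone.*

*Proof.* By lemma 2, we must show that the positive KKT values of the problems $QP(q)$ fill exactly the interval $(0,\gamma(M)]$. By lemma 3, none exceeds $\gamma(M)$.

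Suppose $\gamma(M)>0$, and let $a\neq 0$ be a maximizer of $\Phi$ of least norm. We claim that some entry of $a$ or $b$ equals $-1$. If not, let $k$ be the number of indices with $a_i,b_i<-1$. For $t$ near $1$ we have $ta\in\Omega$ and
$$\Phi(ta)=k+t^2(\gamma(M)-k).$$
Maximality makes this constant in $t$, which contradicts the choice of $a$.

Say $a_i=-1$, the other case being symmetric. The KKT point (4) has $x_i=-1$ and $v_i=0$. Increase $y_i$ and $u_i$ by any $\tau\ge0$, and reset $q=y-Mx$. Then (3) still holds, and the value is $\gamma(M)-\tau$. □

The constant $\gamma(M)$ also measures how much (2) must be changed to remove these points. Replace its first constraint by $G_q(x)\le\zeta+\kappa\zeta^2$, where $\kappa\ge0$, and take $f=0$. The normalized value in lemma 2 becomes $\kappa+1/\zeta$. So KKT points with $\zeta>0$ disappear for all $q$ exactly when $\kappa\ge\gamma(M)$.

Because the threshold does not involve $q$, it carries over to nonlinear problems with design variables. Consider

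$$\min f(x,z)\quad\text{s.t. } x^TF(x,z)\le0,\ x\ge0,\ F(x,z)\ge0,\ g(z)\le0,$$

with continuously differentiable data, and let $\nu(x,z)$ be the largest constraint violation.

Assumption 2: The Jacobian of $F$ with respect to $x$ is everywhere a P-matrix with $\gamma\le\bar\gamma$. The components of $g$ are convex, and $g(z)\le0$ for some $z$.

Assumption 3: $f\ge0$, and $\nu$ has bounded level sets.

By (5), a finite $\bar\gamma$ exists whenever the Jacobians lie in a compact set of P-matrices.

**Theorem 2.** *Let assumptions 2 and 3 hold, and let $0<\rho_0\le\rho_1\le\cdots$ tend to infinity. For $k\ge1$, let $(x_k,z_k)$ be a first-order point of $f+\rho_k\nu$ at which this function is no larger than at $(x_{k-1},z_{k-1})$. If*
$$\bar\gamma\,\big(\nu(x_0,z_0)+f(x_0,z_0)/\rho_0\big)<1,$$
*then the iterates are bounded and all their limit points are feasible.*

*Proof.* We begin with the usual descent argument. The numbers $E_k=\nu(x_k,z_k)+f(x_k,z_k)/\rho_k$ are nonincreasing, because $f\ge0$. Hence $\nu\le E_0$ along the sequence, which is therefore bounded. Dividing the first-order conditions by $\rho_k$ and passing to a subsequence shows that every limit point $(x,z)$ is a first-order point of $\nu$.

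Suppose $\zeta=\nu(x,z)>0$. Let $M$ be the Jacobian of $F$ with respect to $x$ at this point, and put $q=F(x,z)-Mx$. Let $\lambda$ be the weight of the gap in the first-order condition.

If $\lambda>0$, the $x$-part of that condition says that $x$ is a first-order point of $\nu_q$ with violation $\zeta$. Theorem 1 gives $1\le\bar\gamma\zeta\le\bar\gamma E_0$, a contradiction.

If $\lambda=0$, the weights of the sign constraints vanish, as in lemma 2. Then a convex combination of the $g_j$ has value $\zeta$ and gradient zero at $z$. By convexity it is positive everywhere, contrary to assumption 2. □

The theorem does not require small increments of the penalty. When the Jacobians are also monotone we may take $\bar\gamma=0$, and the starting point is arbitrary.

## 5. EXISTENCE OF TRAPS

A descent method may be expected to pass by a first-order point that is not a local minimum, so we now ask about traps. If $S$ has one negative eigenvalue, the region where $G_q$ lies below its value at a saddle point has two convex pieces. We shall move $q$ until one piece barely meets $X(q)$.

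**Lemma 5.** *If $S$ has exactly one negative eigenvalue, then some $QP(q)$ has a regular solution with positive value.*

*Proof.* Let $a$ be an eigenvector for the negative eigenvalue, scaled so that $a^TSa=-1$. Put $\ell(d)=-a^TSd$, so that $\ell(a)=1$. The vector $d-\ell(d)a$ is orthogonal to $a$, and hence
$$|d|_S=\big((d-\ell(d)a)^TS(d-\ell(d)a)\big)^{1/2}$$
is a seminorm. We have $|a|_S=0$ and $d^TMd=|d|_S^2-\ell(d)^2$. The cone $N=\{d\mid |d|_S\le\ell(d)\}$ is convex.

For $\theta\in R$ put $q_\theta=-2\theta Sa$. If $x=\theta a+d$, then

$$(6)\qquad Mx+q_\theta=-\theta M^Ta+Md,\qquad G_{q_\theta}(x)=\theta^2+d^TMd.$$

Call $d$ *admissible* for $\theta$ if $\theta a+d\in X(q_\theta)$. This is a system of linear inequalities in $(\theta,d)$. So the set $\Theta$ of those $\theta$ that have an admissible $d\in N$ is an interval. Taking $d=0$ shows that it contains a neighborhood of $0$.

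We first show that $\Theta\neq R$. Otherwise, for each $\theta>0$ choose $d,d'\in N$ admissible for $\theta$ and $-\theta$ respectively. Let $(x,y)$ and $(x',y')$ be the corresponding points and values of $F$. The vector $h=d+d'$ lies in $N$, and so
$$h=x+x'\ge-2e,\qquad Mh=y+y'\ge-2e,\qquad h^TMh\le0.$$
By lemma 1, $h$ is bounded independently of $\theta$. Since $x,x',y,y'\ge-e$, these four vectors are bounded too. So is $\ell(d)$, because $0\le\ell(d)\le\ell(h)$. But (6) gives $x^Ty\ge\theta^2-\ell(d)^2$, which is unbounded. This contradiction shows that $\Theta$ has a finite endpoint $\theta^*\ne0$.

For $\theta$ strictly between $0$ and $\theta^*$, let
$$m(\theta)=\min\{d^TMd\mid d\text{ admissible for }\theta,\ \ell(d)\ge0\}.$$
The minimum is attained, by lemma 1 and (6). To see that it is negative, choose $\theta'$ strictly between $\theta$ and $\theta^*$, with an admissible $d'\in N$. For small $\epsilon>0$ the vector $\epsilon a$ is admissible for $0$. A proper convex combination $d$ of $d'$ and $\epsilon a$ is then admissible for $\theta$, and it has $|d|_S<\ell(d)$.

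Next we show that $m(\theta)\to0$ as $\theta\to\theta^*$. The minimizers are bounded by lemma 1. If the claim failed, they would have a limit point $d$ that is admissible for $\theta^*$ and has $|d|_S<\ell(d)$. For small $\epsilon>0$, the vector $d+\epsilon p$ would lie in $N$ and satisfy the constraints strictly. Then $\theta^*$ would be interior to $\Theta$, which is false.

We may therefore fix $\theta$ with $0<\theta^2+m(\theta)<\theta^2$. Define
$$Y(q)=\{x\in X(q)\mid \ell(x)\ge\theta\}.$$
The minimum of $G_{q_\theta}$ on $Y(q_\theta)$ lies in $(0,\theta^2)$, whereas $G_{q_\theta}\ge\theta^2$ on the hyperplane $\ell(x)=\theta$. Adding a small multiple of $p$ to a minimizer gives a point $\hat x$ that satisfies all the constraints of $Y(q_\theta)$ strictly and has value below $\theta^2$.

Finally, choose $q^j\to q_\theta$ outside the hyperplanes of lemma 4. For large $j$ we have $\hat x\in Y(q^j)$, and we let $x^j$ minimize $G_{q^j}$ on $Y(q^j)$. By lemma 1, a subsequence converges to a point of $Y(q_\theta)$ whose value is at most that of $\hat x$. This limit has positive value and lies off the hyperplane. The same is then true of $x^j$ far along the subsequence. Such an $x^j$ is a local minimizer of $QP(q^j)$, and it is regular by lemma 4. □

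If $D$ is a positive diagonal matrix, replacing $(M,q)$ by $(DMD,Dq)$ is only a change of units. It divides $x_i$ by $D_{ii}$, multiplies $F_i$ by $D_{ii}$, and leaves the gap unchanged.

**Theorem 3.** *Let $M$ be a P-matrix.*

*(a) If $M+M^T$ has exactly one negative eigenvalue, then $\nu_q$ has a regular trap for all $q$ in a nonempty open set.*

*(b) If $M$ is not monotone, then the conclusion of (a) holds for $DMD$, for some positive diagonal matrix $D$.*

*Proof.* Part (a) follows from lemmas 5 and 2 and the persistence of regular solutions.

For (b), let $K$ be a minimal index set such that $S_{KK}$ is not positive semidefinite. By interlacing, $S_{KK}$ has exactly one negative eigenvalue. Lemma 5, applied to $M_{KK}$, gives a vector $q_K$ and a regular solution $x_K$ with positive value.

For $i\notin K$ set $x_i=-1$ and $q_i=\eta>0$. This gives a regular solution of $QP(q)$ for the matrix $M_{KK}\oplus0$, in which each new active bound has multiplier $\eta$. Its value is positive if $\eta$ is small.

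Let $D_{ii}=1$ on $K$ and $D_{ii}=\delta$ elsewhere. As $\delta\to0$ we have $DMD\to M_{KK}\oplus0$. For small $\delta>0$, the P-matrix $DMD$ therefore has a regular solution with positive value. We conclude as in (a). □

## 6. NONMONOTONE PROBLEMS WITHOUT TRAPS

We now show that the change of units in theorem 3(b) cannot be omitted. Define
$$\gamma_{\rm loc}(M)=\sup\{G_q(x)\mid q\in R^n,\ x\text{ is a local minimizer of }QP(q)\}.$$
By lemmas 1 and 3, this number is finite and at most $\gamma(M)$. By lemma 2, a trap exists for some $q$ exactly when $\gamma_{\rm loc}(M)>0$. For a block diagonal matrix the problem $QP(q)$ separates, so

$$(7)\qquad \gamma_{\rm loc}(M\oplus M')=\gamma_{\rm loc}(M)+\gamma_{\rm loc}(M').$$

Both constructions below use unit triangular matrices of the form
$$M_B=\begin{bmatrix}I&0\\-2B^T&I\end{bmatrix}.$$
These are P-matrices. The symmetric part of $M_B$ has one negative eigenvalue for each singular value of $B$ greater than $1$. We call the indices of the first block *primary* and those of the second *auxiliary*.

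Let $x$ be a KKT point of $QP(q)$, and let $a\in\Omega$ be given by lemma 3. Let $t$ be the auxiliary part of $a$, and put $r=Bt$. The auxiliary part of $b$ is $-t$, and $a_j+b_j=2r_j$ for primary $j$. From the definitions of $\Omega$ and $\varphi_j$ we get

$$(8)\qquad \|t\|_\infty\le1,\qquad G_q(x)\le\sum_{j\text{ primary}}\varphi_j-\|t\|^2,\qquad \varphi_j\le a_jb_j\le r_j^2,$$

where $\|\cdot\|$ is the Euclidean norm. If $r_j<-1$, then $a_j,b_j\le-1$ and $\varphi_j=1$. So for every primary $j$,

$$(9)\qquad \varphi_j\le1+\max(r_j,0)^2.$$

Call an index $i$ *tight* if $x_i=-1$ or $y_i=-1$. Since $a\le x$ and $b\le y$, a tight index has $\min(a_i,b_i)\le-1$. At a tight auxiliary index we therefore have $|t_i|=1$, and only one of the two bounds is active. At a tight primary index, either the smaller of $a_j,b_j$ equals $-1$, or both are at most $-1$. In either case

$$(10)\qquad \varphi_j=\min(1,\,-2r_j-1).$$

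**6.1. The exceptional matrix.** We shall choose $B$ so that any KKT point of positive value has too few tight primary indices to be a local minimizer. The required vectors come from a pentagon.

**Lemma 6.** *There is a rational $5\times2$ matrix $C$, with rows $c_j^T$ indexed modulo 5, whose two singular values exceed 1 and which has the following properties.*

*(i) For each $j$ there is a unit vector $\xi$ supported on $\{j,j+2\}$ with $\|C^T\xi\|^2\ge1.02$.*

*(ii) For all $w\in R^2$, $\ \sum_j\max(c_j^Tw,0)^2\le0.9\|w\|^2$.*

*(iii) For all $j$ and all $w\in R^2$,*
$$(c_{j+2}^Tw)^2+(c_{j-2}^Tw)^2-\|w\|^2-2(c_{j+1}+c_{j-1})^Tw-1\le-0.1.$$

*Proof.* First take $c_j=\beta(\cos(2\pi j/5),\sin(2\pi j/5))$ with $\beta=\sqrt{4/7}$. Then $C^TC=(10/7)I$.

For (i), take $\xi_j=-\xi_{j+2}=1/\sqrt2$. This gives $\|C^T\xi\|^2=\beta^2(1+\cos36^\circ)>1.03$.

For (ii), let $\|w\|=1$. The indices with $c_j^Tw>0$ are two or three consecutive ones. If there are two, the sum is at most $\beta^2(1+\cos72^\circ)$. If there are three, the middle vector makes an angle $\omega<18^\circ$ with $w$, and the sum is
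$$\tfrac12\beta^2\big(3+(1+2\cos144^\circ)\cos2\omega\big).$$
Since $1+2\cos144^\circ<0$, in both cases the sum is at most $3\beta^2/2=6/7$.

For (iii), rotate so that $c_j=(\beta,0)$. The left side becomes
$$-(1-2\beta^2\cos^236^\circ)w_1^2-(1-2\beta^2\sin^236^\circ)w_2^2-(4\beta\cos72^\circ)w_1-1.$$
Its quadratic part is negative definite, and its maximum is
$$\frac{4\beta^2\cos^272^\circ}{1-2\beta^2\cos^236^\circ}-1<\frac{0.219}{0.251}-1<-0.12.$$

All of these estimates have room to spare. The maximum in (ii) over the unit circle depends continuously on $C$, as does the maximum of the strictly concave quadratic in (iii). Any sufficiently close rational matrix will therefore do. □

Let $B_0=\frac1{60}[\,C\ C\ \cdots\ C\,]$, with $3600$ copies of $C$, and let $M_0=M_{B_0}$. This matrix has order $7205$. We have not tried to make it small.

**Theorem 4.** *The rational unit triangular matrix $M_0$ has a symmetric part with exactly two negative eigenvalues, and $\gamma_{\rm loc}(M_0)\le-0.1$. In particular, for every $q$, the only local minimizer of $\nu_q$ is the solution of the LCP.*

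*Proof.* Since $B_0B_0^T=CC^T$, exactly two singular values of $B_0$ exceed $1$. This gives the first statement.

Suppose $x$ is a local minimizer of $QP(q)$ with $G_q(x)>-0.1$. Split $t$ into $3600$ blocks $t^l\in R^2$, and put $w=\frac1{60}\sum_l t^l$. Then $r_j=c_j^Tw$, and $\|w\|\le\|t\|$ by the Cauchy–Schwarz inequality. By (8), (9) and (ii),
$$-0.1<5+0.9\|w\|^2-\|t\|^2\le5-0.1\|t\|^2.$$
Thus $\|t\|^2<51$, and at most $50$ auxiliary indices are tight.

We claim that for each primary $j$, at least one of $j$ and $j+2$ is tight. Suppose neither is. Take $\xi$ from (i) and put $\chi=B_0^T\xi$. Define a direction $d=(\xi,d')$ by setting, for auxiliary $i$,
$$d'_i=\begin{cases}0&\text{if }x_i=-1,\\ 2\chi_i&\text{if }y_i=-1,\\ \chi_i&\text{if } i\text{ is not tight.}\end{cases}$$
Then $M_0d=(\xi,\ d'-2\chi)$, so every active constraint is constant along $d$. At least $3550$ blocks contain no tight index, and each block of $\chi$ equals $C^T\xi/60$. Hence
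$$d^TM_0d=1-\sum_{i\text{ auxiliary, not tight}}\chi_i^2\le1-\frac{3550}{3600}\cdot1.02<0.$$
For small $\epsilon>0$ both points $x\pm\epsilon d$ are feasible, and one of them has a smaller value than $x$. This contradiction proves the claim.

The primary indices that are not tight are thus pairwise adjacent modulo $5$. So they lie in $\{j+2,j-2\}$ for some $j$, and the indices $j-1$, $j$, $j+1$ are tight. By (10) and (8),
$$\varphi_j\le1,\qquad\varphi_{j\pm1}\le-2r_{j\pm1}-1,\qquad\varphi_{j\pm2}\le r_{j\pm2}^2.$$
Adding these and using $\|w\|\le\|t\|$, we find that $G_q(x)$ is at most the left side of (iii). This contradicts $G_q(x)>-0.1$. □

The strict negativity of $\gamma_{\rm loc}(M_0)$ has an unexpected consequence. By (7), if we append at least $10\gamma(M)$ diagonal blocks $M_0$ to any P-matrix $M$, the result has no trap for any right-hand side. Traps can thus be removed by adding nonmonotone equilibrium conditions that share no variables with the original ones. In particular, freedom from traps is not inherited by principal submatrices.

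**6.2. Recognizing matrices with traps.** For a rational P-matrix, theorem 1 reduces the existence of infeasible first-order points to a test of semidefiniteness, which takes polynomial time. Questions about local minima of general quadratic programs are known to be hard [1, 13]. The next result shows that the existence of traps is hard to decide even when the LCP can be solved by forward substitution.

**Theorem 5.** *It is NP-hard to decide, given a rational unit lower triangular matrix $M$, whether $\nu_q$ has a trap for some $q$. This remains true when the entries of $M$ are drawn from a certain fixed finite set.*

*Proof.* Let $H$ be a graph, and let $c(H)$ be the largest number of edges in a cut. Deciding whether $c(H)\ge k$ is NP-complete [9]. We may assume that $k$ is at least $1$ and at most the number of edges.

Let $B$ have one column for each vertex, and write $e_i$ for the coordinate vectors. Give $B$ a row $(e_i-e_l)^T/4$ for each edge $\{i,l\}$, and four rows $e_i^T/2$ for each vertex $i$. Then
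$$\|Bt\|^2-\|t\|^2=\frac1{16}\sum_{\{i,l\}\text{ an edge}}(t_i-t_l)^2.$$
This function is convex. Its maximum over $\|t\|_\infty\le1$ is therefore attained at a sign vector, and it equals $c(H)/4$. By (8), $\gamma_{\rm loc}(M_B)\le c(H)/4$.

For the reverse inequality, let $t$ be an optimal sign vector and put $r=Bt$, so that $\|r\|_\infty\le1/2$. With $a=(r,t)$ we have $b=(r,-t)$. Obtain $x$ and $y$ from $a$ and $b$ by replacing each auxiliary entry $+1$ by $1+\epsilon$, and put $q=y-M_Bx$. Then (3) holds. No primary index is tight, and each auxiliary index has exactly one active bound, with multiplier $\epsilon>0$.

Suppose $d=(\xi,d')$ keeps the active constraints constant. Then all the auxiliary products $d_i(M_Bd)_i$ vanish, so $d^TM_Bd=\|\xi\|^2$. Moreover, $\xi=0$ forces $d'=0$. The second-order sufficient conditions thus hold, and $x$ is a local minimizer. Its value tends to $c(H)/4$ as $\epsilon\to0$. Hence
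$$\gamma_{\rm loc}(M_B)=c(H)/4.$$

Now put $\gamma_0=-\gamma_{\rm loc}(M_0)>0$, and fix an integer $A>8\gamma_0$. The constant $\gamma_0$ is defined by a first-order formula over the reals with rational coefficients. It is therefore algebraic, and it can be approximated in time polynomial in the number of digits [3]. The interval
$$\left[\frac{A(k-1)}{4\gamma_0},\ \frac{Ak}{4\gamma_0}\right)$$
has length greater than $2$. By approximating its midpoint to within $1/2$ and rounding, we find in polynomial time an integer $L=O(k)$ that lies in it.

Let $M$ be the direct sum of $A$ copies of $M_B$ and $L$ copies of $M_0$. It is unit lower triangular, it has polynomial size, and its entries come from a fixed finite set. By (7),
$$\gamma_{\rm loc}(M)=A\,c(H)/4-L\gamma_0.$$
This is positive exactly when $c(H)\ge k$. □

## 7. CONCLUSION

For linear complementarity constraints with a P-matrix, the two modes of [14] are not interchangeable. The infeasibility of the local mode has no KKT point except the solution. That of the global mode has infeasible first-order points for some right-hand side whenever the matrix is not monotone. They lie at or above the level $1/\gamma(M)$, and theorem 2 turns this threshold into a condition for convergence to feasibility.

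For local minima, exactly one negative eigenvalue of the symmetric part always allows a trap, while two need not. Unless P = NP, no polynomial-time test separates the P-matrices that allow traps from those that do not.

These are worst-case statements over the right-hand side, and they do not say how often a solver meets a trap in practice. We also leave open the smallest order of a nonmonotone P-matrix without traps, and the corresponding questions for the $\ell_1$ penalty.

## REFERENCES

[1] Ahmadi, A. A. and J. Zhang. "On the Complexity of Finding a Local Minimizer of a Quadratic Function over a Polytope." arXiv:2008.05558, 2020.

[2] Anitescu, M. "Global Convergence of an Elastic Mode Approach for a Class of Mathematical Programs with Complementarity Constraints." *SIAM Journal on Optimization* 16: 120-145, 2005.

[3] Basu, S., R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.

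[4] Benson, H. Y., A. Sen, D. F. Shanno and R. J. Vanderbei. "Interior-Point Algorithms, Penalty Methods and Equilibrium Problems." *Computational Optimization and Applications* 34: 155-182, 2006.

[5] Bolte, J., A. Hochart and E. Pauwels. "Qualification Conditions in Semi-algebraic Programming." *SIAM Journal on Optimization* 28, 2018. arXiv:1705.08219.

[6] Cottle, R. W., J.-S. Pang and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[7] Cottle, R. W., J.-S. Pang and V. Venkateswaran. "Sufficient Matrices and the Linear Complementarity Problem." *Linear Algebra and its Applications* 114/115: 231-249, 1989.

[8] Fiacco, A. V. *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*. Academic Press, 1983.

[9] Garey, M. R., D. S. Johnson and L. Stockmeyer. "Some Simplified NP-Complete Graph Problems." *Theoretical Computer Science* 1: 237-267, 1976.

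[10] Kanzow, C., N. Yamashita and M. Fukushima. "New NCP-Functions and Their Properties." *Journal of Optimization Theory and Applications* 94: 115-135, 1997.

[11] Luo, Z.-Q. and P. Tseng. "A New Class of Merit Functions for the Nonlinear Complementarity Problem." In *Complementarity and Variational Problems: State of the Art*, SIAM, 204-225, 1997.

[12] Mathias, R. and J.-S. Pang. "Error Bounds for the Linear Complementarity Problem with a P-Matrix." *Linear Algebra and its Applications* 132: 123-136, 1990.

[13] Murty, K. G. and S. N. Kabadi. "Some NP-Complete Problems in Quadratic and Nonlinear Programming." *Mathematical Programming* 39: 117-129, 1987.

[14] Sen, A. and D. F. Shanno. "Convergence Analysis of an Interior-Point Method for Mathematical Programs with Equilibrium Constraints." Manuscript, February 20, 2006.

[15] Spingarn, J. E. and R. T. Rockafellar. "The Generic Nature of Optimality Conditions in Nonlinear Programming." *Mathematics of Operations Research* 4: 425-430, 1979.
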